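# The Price of Privacy in Wasserstein ABC

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately approximate Bayesian computation (ABC) with the Wasserstein distance can be performed under pure differential privacy (DP). For $N$ observations in $[0,1]^d$, $d\ge3$, and $c$ posterior samples, the optimal worst-case error in the ABC threshold is
$$\frac{\min(c,N\epsilon)^{1-1/d+o(1)}}{N\epsilon},$$
up to a logarithm of the number of simulations. The upper bound improves polynomially on the sparse vector technique. The lower bound shows that optimal transport in any fixed dimension $d\ge 3$ can decode a locally decodable code with almost no loss. Consequently, estimating the distances to just $N$ public datasets within $\alpha$ needs $\alpha^{-d+o(1)}$ records under pure DP, as many as releasing the whole dataset to that accuracy. Under approximate DP, $\alpha^{-2+o(1)}$ records suffice in every dimension. If learning sparse parities with noise is hard, however, no polynomial-time algorithm achieves this saving, and our algorithm is optimal among efficient approximate-DP algorithms.

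## 1 Introduction

Many scientific models are easy to simulate but have no tractable likelihood. Rejection ABC handles them by proposing parameters from the prior and keeping those whose simulated data lie near the observations. The Wasserstein distance is a standard measure of nearness, because it needs neither summary statistics nor a kernel [2].

When the observations are sensitive, each decision to keep a parameter leaks information. The ABCDP algorithm of Park, Vinaroz and Jitkrittum [1] controls this leakage with the sparse vector technique (SVT). It works for any distance of small sensitivity, but its noise grows linearly with the number $c$ of samples. For the Wasserstein distance, its error is about $c/(N\epsilon)$. One can instead run ABC on private synthetic data. This permits unlimited samples, at error $(N\epsilon)^{-1/d}$ [3, 4].

It is natural to hope for many samples without this curse of dimensionality. Synthetic data preserve the distance to every dataset, while ABC needs only the distances to a short public list. For linear queries such a restriction removes the curse: polynomially many of them, over a universe of polynomial size, can be answered efficiently with error $\tilde O((N\epsilon)^{-1/2})$, even under pure DP [5, 6].

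We show that the Wasserstein distance behaves differently. Our contributions are as follows.

1. We give an efficient algorithm that reduces ABCDP's dependence on $c$ to $c^{1-1/d}$ (Theorem 4.1).
2. Our main result is an unconditional matching lower bound for all pure-DP algorithms (Theorem 4.3). It holds in every dimension $d\ge3$, for the Euclidean norm and every other $\ell_p$ norm.
3. Under approximate DP, the curse can be avoided in exponential time (Proposition 4.2). Under a standard hardness assumption, it cannot be avoided in polynomial time (Theorem 4.6).

The table gives the errors for $\epsilon=1$, $\delta\in\{0,1/N\}$ and polynomially many simulations, omitting factors $N^{o(1)}$.

| Setting | SVT alone | Optimal error |
|---|---|---|
| Pure DP | $c/N$ | $\min(c,N)^{1-1/d}/N$ |
| Approximate DP, polynomial time | $\sqrt c/N$ | $\min(\sqrt c,N)^{1-1/d}/N$ (conditional lower bound) |
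| Approximate DP, unlimited time | $\sqrt c/N$ | at most $\min(\sqrt c,\sqrt N)^{1-1/d}/N$ |

## 2 Background

Throughout, $d\ge3$ is fixed and $\|\cdot\|$ is any $\ell_p$ norm, $1\le p\le\infty$. Implicit constants may depend on $d$.

### 2.1 Approximate Bayesian Computation

Let $Y^*$ be the observed dataset. For $t=1,\dots,T$, rejection ABC draws $\theta_t$ from the prior, simulates $Y_t$ at $\theta_t$, and computes $\rho_t=\rho(Y^*,Y_t)$. We call proposal $t$ *acceptable* if $\rho_t\le\epsilon_{abc}$. The acceptable parameters form the approximate posterior sample.

**Wasserstein distance.** For multisets $P,Q$ of equal size, let $W(P,Q)$ be the least total length of a perfect matching between them. Our datasets have $N$ points in $[0,1]^d$, and $\rho=W/N$ is the 1-Wasserstein distance. We identify a multiset with its counting measure. For a signed measure $\mu$, put
$$\|\mu\|_*=\sup\Big\{\int f\,d\mu:\ f\text{ is 1-Lipschitz},\ f(0)=0\Big\}.$$
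By Kantorovich–Rubinstein duality, $W(P,Q)=\|P-Q\|_*$.

### 2.2 Differential Privacy

An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(Y)\in E]\le e^\epsilon\Pr[\mathcal M(Y')\in E]+\delta$ for every event $E$, whenever $Y'$ is obtained by replacing one record of $Y$. Pure DP, or $\epsilon$-DP, is the case $\delta=0$. For datasets that differ in $m$ records, iteration gives
$$\Pr[\mathcal M(Y)\in E]\le e^{m\epsilon}\big(\Pr[\mathcal M(Y')\in E]+m\delta\big).\tag{1}$$
We assume $1/N\le\epsilon\le1$ and $0\le\delta\le1/2$.

### 2.3 Sparse Vector Technique

SVT compares up to $T$ adaptively chosen query values with a threshold, and stops after $c$ positive answers. Define
$$\kappa(c,T)=\begin{cases}c\log_2(2T)&\text{if }\delta=0,\\ \sqrt{c\log_2(1/\delta)}\,\log_2(2T)&\text{if }\delta>0.\end{cases}$$
We use two properties of SVT calibrated to sensitivity $\Delta$ [7, Section 3.6]. First, it satisfies the $(\epsilon,\delta)$-DP inequality for any two inputs on which every query differs by at most $\Delta$. Second, with probability at least $5/6$, it errs on no query whose value is more than $O(\kappa\Delta/\epsilon)$ from the threshold.

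## 3 Problem formulation

We use the setting of [1]. The proposals $(\theta_t,Y_t)_{t\le T}$, the threshold $\epsilon_{abc}$ and the number $c$ are public. The holder of $Y^*$ outputs indicators $\tilde\tau_1,\tilde\tau_2,\ldots\in\{0,1\}$, stopping at the $c$-th one that equals $1$, or at step $T$. These must be private with respect to $Y^*$.

An indicator is *flipped* if it differs from the decision of rejection ABC. An algorithm has **margin** $\alpha$ if, on every input, with probability at least $2/3$ it flips no indicator with $|\rho_t-\epsilon_{abc}|>\alpha$.

Since $\rho$ has sensitivity $O(1/N)$, ABCDP has margin $O(\kappa/(N\epsilon))$. We seek the smallest possible margin. Our lower bounds let the algorithm see all proposals in advance.

## 4 Wasserstein ABCDP

Replacing a record may move it across the whole cube. Secret noise on a grid can absorb this move except for its two ends, each of which lies within one cell. SVT then only has to hide the ends.

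> **Algorithm 1.** Let $\kappa=\kappa(c,T)$, and let $h$ be the largest power of $1/2$ not exceeding $\min(\kappa,N\epsilon)^{-1/d}$.
>
> 1. Divide $[0,1]^d$ into cells of side $h$. Draw a signed measure $\xi$ with independent $\mathrm{Lap}(4/\epsilon)$ masses at the lower corners of the cells. Keep $\xi$ secret.
> 2. If $\kappa>N\epsilon$, move each record of $Y^*$ to the lower corner of its cell.
> 3. Set $\hat\rho_t=\|Y^*+\xi-Y_t\|_*/N$.
> 4. Compare the $\hat\rho_t$ with $\epsilon_{abc}$ until $c$ are accepted. If $\kappa>N\epsilon$, compare exactly. Otherwise use SVT with budget $(\epsilon/2,\delta)$ and sensitivity $2dh/N$.

Each $\hat\rho_t$ is the value of a linear program on $O(N)$ points, so the algorithm takes polynomial time.

**Theorem 4.1.** *Algorithm 1 is $(\epsilon,\delta)$-DP and has margin*
$$O\Big(\frac{\min(\kappa,N\epsilon)^{1-1/d}}{N\epsilon}\Big).$$

The proof is in Supplementary Sec. A. Combining the same noise with the median mechanism [8] gives the following, proved in Supplementary Sec. B.

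**Proposition 4.2.** *For $\delta>0$ and every $c$, there is an exponential-time $(\epsilon,\delta)$-DP algorithm with margin $\epsilon^{-1}N^{-1/2-1/(2d)}\,\mathrm{polylog}(NT/\delta)$.*

### 4.1 Optimality under pure differential privacy

**Theorem 4.3.** *For every $d\ge3$ and $\eta>0$ there is $k_0$ with the following property. Suppose $k=\min(c,N\epsilon)\ge k_0$, and put*
$$\alpha=\frac{k^{1-1/d-\eta}}{N\epsilon}.$$
*There are $T\le k$ pseudo-datasets and a threshold for which no $\epsilon$-DP algorithm has margin $\alpha$.*

*More strongly, let $T_0=2^{-18}T$, an integer that tends to infinity with $k$. There is a family of observed datasets such that:*

1. *Each member has exactly $T_0$ acceptable proposals, and $|\rho_t-\epsilon_{abc}|>\alpha$ for all $t$.*
2. *For every $\epsilon$-DP algorithm that lists at most $T_0$ proposals, there is a member on which it finds $T_0/2$ distinct acceptable proposals with probability at most $2^{-T_0}$.*

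Taking $c\ge N\epsilon$ shows that the synthetic-data exponent $1/d$ is already optimal for $N\epsilon$ distances. Proposition 4.2 achieves an exponent above $1/2$ in every dimension. The gap between the pure and approximate sample complexities is therefore a polynomial whose degree grows without bound in $d$.

The second part of the theorem applies to posterior sampling by any method. Take a uniform prior on $\{1,\dots,T\}$ and a simulator that returns $Y_t$ at parameter $t$. Then $T_0$ independent draws from the ABC posterior contain $T_0/2$ distinct acceptable values with probability tending to one. No pure-DP algorithm can reproduce these draws.

The proof makes optimal transport evaluate parity checks. A **program** of depth $L$ and width $J$ on $[n]$ is a sequence $\Pi=(\mathcal H_1,\dots,\mathcal H_L)$, where each $\mathcal H_\ell$ consists of $J\ge1$ disjoint nonempty subsets of $[n]$. The **value** of an array $x:[n]^L\to\mathbb F_2$ under $\Pi$ is defined recursively:

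- At depth zero, it is the array's single bit.
- At depth $L$, the value is $b$ if every subarray $x(\cdot,i)$ has a value $b_i$ under $(\mathcal H_1,\dots,\mathcal H_{L-1})$, and $\sum_{i\in H}b_i=b$ for every $H\in\mathcal H_L$.

An array need not have a value.

**Lemma 4.4.** *For all $d\ge3$ and $L\ge1$ there is $A\ge1$ with the following property. For every $n$ there are*
$$n^L\le N_0\le An^{L+d+1},\qquad g\ge A^{-1}n^{-L/d-2},$$
*and multisets $P(x)$ and $Q(\Pi,y)$ of $N_0$ points in $[0,1]^d$, indexed by arrays $x$, programs $\Pi$ and bits $y$, such that:*

1. *Each bit of $x$ determines the positions of four points of $P(x)$. The remaining points are fixed.*
2. *If $x$ has value $b$ under a program $\Pi$ of width $J$, then*
$$W\big(P(x),Q(\Pi,y)\big)=C(\Pi)+gJ^L\,\mathbf 1[b\ne y],$$
*where $0\le C(\Pi)\le dN_0$.*

*The points and $C(\Pi)$ are rational and computable in time polynomial in $n^L$.*

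A direct layout would give every parity check its own long wires, and would lose a polynomial factor. In a program, all checks that pass between two regions carry the same partial sum, so they can share wires. For large $L$, about $n^L$ bits are then stored at spacing about $n^{-L/d}$, which is all the cube allows. With a suitable code, almost all of them contribute to each distance, up to a small power of $n^L$.

The lemma is proved in Supplementary Sec. C. Theorem 4.3 is proved in Supplementary Sec. D, along with a consequence that does not involve privacy.

**Corollary 4.5.** *Suppose that a randomized summary of $Y^*$ allows each individual distance $\rho(Y^*,Y)$ to be estimated within $\alpha$ with probability $2/3$. In the worst case over $N$ and $Y^*$, the summary needs $\alpha^{-d+o(1)}$ bits.*

### 4.2 Optimality among efficient algorithms

Proposition 4.2 rules out an unconditional version of Theorem 4.3 for approximate DP. We use the usual hardness assumption for sparse parities with noise, in its decision form. The known algorithms for this problem take time $\lambda^{\Omega(r)}$ [9].

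**Assumption SPN.** Let $x\in\mathbb F_2^\lambda$ be uniform among vectors of weight $r$. A sample is $(a,\langle a,x\rangle+e)$, with $a$ uniform and $e\sim\mathrm{Bernoulli}(1/4)$. For every $C$ there is $r$ such that, for all large $\lambda$, no circuit of size $\lambda^C$ distinguishes independent samples with a common $x$ from uniform strings with advantage $\lambda^{-C}$.

**Theorem 4.6.** *Assume SPN. Fix $d\ge3$, $0<\eta<1$, and a bound on the running time that is polynomial in $N$ and $T$. For all large $N$, if $k=\min(\sqrt c,N\epsilon)\ge N^\eta$, then no $(\epsilon,1/N)$-DP algorithm obeying this bound has margin $k^{1-1/d-\eta}/(N\epsilon)$. This holds with $T\le k^2$.*

The proof is in Supplementary Sec. E. The bound matches Theorem 4.1 with $\delta=1/N$.

## 5 Related Work

The closest lower bound is due to De [10], who separated pure from approximate DP using low-sensitivity queries built for that purpose. Our queries are ordinary Wasserstein distances in fixed dimension. The $(N\epsilon)^{-1/d}$ lower bound of Boedihardjo, Strohmer and Vershynin [3] concerns the whole measure, and does not apply to a short list of distances. Huang and Roth [11] release average distances to query points, which are linear queries. Lee, Kim and Park [12] study private Wasserstein testing. Known sketching lower bounds for transport distances, such as [13], concern multiplicative error.

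The noise in Algorithm 1 is that of the signed-measure mechanism of He, Vershynin and Zhu [4], and the case $\kappa>N\epsilon$ is essentially their result. Absorbing a displacement into hidden noise is the idea behind privacy amplification by iteration [14]. Zou [6] uses hidden histogram noise for linear queries. An error of $\tilde O(N^{-1/2}/\epsilon)$ under approximate DP already follows from Dwork, Rothblum and Vadhan [15], so Proposition 4.2 adds only the factor $N^{-1/(2d)}$.

Our lower bounds use packing [16] and the lifted codes of Guo, Kopparty and Sudan [17]. Theorem 4.6 follows Ullman's method of encrypting a fingerprinting code [18], with the correlation identity of [19]. Chains of points serve as wires in the embeddings of Andoni, Naor and Neiman [20], and parity gadgets appear in the streaming lower bounds of Verbin and Yu [21]. The new ingredient is the multiscale construction of Lemma 4.4, which gives the exact exponent.

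## 6 Summary and Discussion

We found the optimal exponent for Wasserstein ABC under pure DP, and for efficient approximate DP under Assumption SPN. One algorithm attains both.

The lower bounds are worst-case over simulators and observations, so particular models may allow better accuracy. We have not determined the subpolynomial factors, the rate in the plane, or the exact rate for approximate DP with unlimited time.

---

# Supplementary

We write $\mathbf 1_v$ for a unit mass at $v$, and $\mathbf e_1,\dots,\mathbf e_d$ for the coordinate vectors.

## A. PROOF OF THEOREM 4.1

**Size of the noise.** Write $h=2^{-j}$. For a cell corner $z$, let $z_l$ be the lower corner of the dyadic cube of side $2^{-l}$ that contains its cell. If $f$ is 1-Lipschitz and $f(0)=0$, then $f(z)=\sum_{l=1}^j(f(z_l)-f(z_{l-1}))$, and the $l$-th term is at most $d2^{-l}$ in absolute value. Hence
$$\|\xi\|_*\le\sum_{l=1}^j d2^{-l}\sum_{D\text{ of side }2^{-l}}|\xi(D)|.$$
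Each $\xi(D)$ is a sum of $2^{(j-l)d}$ independent centered variables of variance $32/\epsilon^2$. Since $d\ge3$,
$$\mathbb E\|\xi\|_*\le\frac{\sqrt{32}\,d}{\epsilon}\,2^{jd/2}\sum_{l=1}^j2^{l(d/2-1)}=O(h^{1-d}/\epsilon).\tag{2}$$

**Privacy.** Replace a record $y$ by $y'$, and let $z,z'$ be the corners of their cells. Put $\xi'=\xi+\mathbf 1_z-\mathbf 1_{z'}$. The noise densities at $\xi$ and $\xi'$ differ by a factor of at most $e^{\epsilon/2}$. Moreover,
$$\|(Y^*+\xi)-(Y^{*\prime}+\xi')\|_*\le\|y-z\|+\|y'-z'\|\le2dh.$$
Thus every $\hat\rho_t$ changes by at most $2dh/N$, and does not change at all if the records are rounded. In either case,
$$\Pr[E\mid Y^*,\xi]\le e^{\epsilon/2}\Pr[E\mid Y^{*\prime},\xi']+\delta.$$
Integrating over $\xi$ and changing variables to $\xi'$ proves privacy.

**Accuracy.** By (2) and Markov's inequality, $\|\xi\|_*=O(h^{1-d}/\epsilon)$ with probability at least $5/6$. If $\kappa\le N\epsilon$, adding the error of SVT gives margin $O((h^{1-d}+\kappa h)/(N\epsilon))$. Otherwise the margin is $O(h^{1-d}/(N\epsilon)+h)$. Substituting $h$ finishes the proof. ∎

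## B. PROOF OF PROPOSITION 4.2

Call a dataset a *candidate* if its coordinates are multiples of $1/N$. There are at most $2^{c'}$ candidates, where $c'=\lceil Nd\log_2(N+1)\rceil$. Put $T'=2(T+c'+1)$ and $\kappa'=\kappa(c'+1,T')$. Form $\hat\rho_t$ without rounding, using $h\asymp\kappa'^{-1/d}$.

By (2), with probability at least $5/6$ some candidate $D^\circ$ satisfies $|\hat\rho_t-\rho(D^\circ,Y_t)|\le a$ for all $t$, where $a=O(h^{1-d}/(N\epsilon))$ is a public bound. Run SVT with budget $(\epsilon/2,\delta)$ and sensitivity $2dh/N$, allowing $T'$ queries and $c'+1$ positives. Let $e=O(\kappa'h/(N\epsilon))$ be its error bound.

For proposal $t$, let $m$ be a median of $\rho(D,Y_t)$ over the surviving candidates $D$. Ask SVT whether $\hat\rho_t-m\ge a+2e$. If so, discard all candidates with $\rho(D,Y_t)\le m$ and repeat this proposal. Treat $m-\hat\rho_t$ symmetrically. After two negative answers, output $\mathbf 1[m\le\epsilon_{abc}]$. If no candidate survives, reject all remaining proposals.

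Privacy follows as in Sec. A. When both error bounds hold, $D^\circ$ is never discarded, and each positive answer removes at least half of the candidates. So there are at most $c'$ positives. Each final median is within $a+3e$ of $\hat\rho_t$. The margin is therefore $O(\kappa'^{1-1/d}/(N\epsilon))$, as claimed. ∎

## C. PROOF OF LEMMA 4.4

We draw a flow network in the cube. The array determines its supplies and demands, and the program determines its arcs. We then convert flows into matchings.

### Step 1: Blocks and sites

Let $s=10(n+1)$. Let $R$ be the least positive integer with $R\equiv5\pmod{10}$ and $(R-1)^d\ge n$. Then $R=O(n^{1/d})$.

The block of level $L$ is $[0,1/2]^d$. A block of level $\ell$ is a closed cube of side $\frac12(3R)^{\ell-L}$. We measure it from its lower corner in a unit $a_\ell$ that makes it $[0,3sR]^d$.

Divide the block into $R^d$ cells of side $3s$, indexed by $i\in\{0,\dots,R-1\}^d$. If $\ell\ge1$, fix $n$ cells with $i_1\ge1$. Their central cubes $3si+[s,2s]^d$ are the block's *children*, of level $\ell-1$. The $n^L$ blocks of level zero are the *leaves*, and each holds one bit of $x$.

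A block with lower corner $v$ and side $S$ has four *ports*,
$$v+S\big(0,\tfrac12,\tfrac j{10},\tfrac12,\dots,\tfrac12\big),\qquad j=1,3,5,7.$$
In this order they are named $I_0,O_0,I_1,O_1$.

The *sites of level $\ell$* in a block of level $\ell$ are its ports, its children's ports, and the points of $a_\ell\mathbb Z^d$ in its interior that lie outside its children. The lattices are nested, since $a_{\ell+1}=3Ra_\ell$. Because $10$ divides $s$, all sites of level at least $\ell$ lie in $a_\ell\mathbb Z^d$. So do the corners of all blocks of level $\ell-1$.

Outside the top block we add three sites of level $L$:
$$o'=O_0-\tfrac1{10}\mathbf e_1,\qquad o_0=o'+\tfrac1{10}\mathbf e_3,\qquad o_1=O_1-\tfrac1{10}\mathbf e_1.$$
Then $o_1-o_0=\frac1{10}\mathbf e_3$. A final translation by $\frac12\mathbf e_1$ places everything in $[0,1]^d$.

Set $g=a_0/2$. Since $a_0=\frac12(3R)^{-L}/(3sR)$, this satisfies the stated bound.

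### Step 2: Disjoint wiring

**Claim.** *Take a block of level $\ell\ge1$, and any disjoint groups of ports belonging to it or to its children. There are disjoint connected sets of level-$\ell$ sites, one for each group, each containing exactly the ports of its group.*

Connectivity here refers to lattice edges. Work in the block's units, with congruences modulo $3s$. There are at most $4n+4$ groups, so we can give them distinct labels $m\in\{1,\dots,s-1\}$.

Let $G_m$ be the set of interior lattice points with at least $d-1$ coordinates congruent to $m$. This is a connected grid of lines, and it avoids the children. Different $G_m$ are disjoint, because $2(d-1)>d$.

Join each port of group $m$ to $G_m$ by a *feeder*. The feeder stays in the port's cell and moves coordinates $1,2,4,\dots,d$, in this order, to the value congruent to $m$. Every point after the port is interior to the block and outside the children, since its first coordinate has residue in $[1,s-1]$.

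Since $R\equiv5\pmod{10}$, the block's own ports are at the centers of faces of four different childless cells. Ports of a child share a cell but have different third coordinates. A feeder never changes its third coordinate, so the feeders are disjoint.

Every port has second coordinate congruent to $3s/2$, and third coordinate with residue in $[s,2s]$. Thus a feeder point can lie on $G_{m'}$ only if its first two coordinates are both congruent to $m'$. On the first leg its second coordinate is congruent to $3s/2$. Afterwards its first coordinate is congruent to $m$. Hence a feeder of group $m$ meets no other $G_{m'}$.

The union of $G_m$ and its feeders proves the claim. We call this union a *net*.

### Step 3: The network

We define directed arcs of unit capacity, allowing parallel arcs. We also define a function $\sigma$ on the sites, which is zero unless specified.

**Leaves.** In a leaf's units, work in the plane through its ports spanned by $\mathbf e_1,\mathbf e_3$. Draw the boundary of the rectangle whose first coordinate runs from $1$ to $2$, and whose third coordinate runs from that of $I_0$ to that of $O_1$. Join each port to the rectangle by one lattice edge. Direct these edges away from $I_0,I_1$ and towards $O_0,O_1$.

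The four junctions cut the rectangle into four paths, one between $I_z$ and $O_{z'}$ for each $(z,z')\in\mathbb F_2^2$. On each path choose an edge $u_{zz'}v_{zz'}$ that contains no junction, with $u_{zz'}$ nearer to $I_z$ along the path. Direct this edge from $v_{zz'}$ to $u_{zz'}$, and all other edges towards $O_{z'}$:
$$I_z\to\cdots\to u_{zz'}\leftarrow v_{zz'}\to\cdots\to O_{z'}.$$
If the leaf holds the bit $b$, call the two paths with $z'=z+b$ *active*. On these paths set $\sigma(v_{zz'})=1$ and $\sigma(u_{zz'})=-1$.

**Higher blocks.** In a block of level $\ell\ge1$, use superscripts for the children's ports. For each $H=\{i_1<\dots<i_m\}\in\mathcal H_\ell$ and each $z\in\mathbb F_2$, make the links
$$I_z\sim I_z^{i_1},\qquad O_z^{i_j}\sim I_z^{i_{j+1}}\quad(j<m),\qquad O_z^{i_m}\sim O_z.$$
Group the linked ports into connected components and apply Step 2. On every edge of a spanning tree of each net, place $J^\ell$ arcs in each direction.

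**Readout.** Outside the top block, place $M=J^L$ arcs along each of $O_0\to o'$, $o'\to o_0$ and $O_1\to o_1$.

The arcs depend only on $\Pi$. The function $\sigma$ depends only on $x$, and it sums to zero.

### Step 4: Flows and cuts

The *divergence* of a set of arcs is its out-degree minus its in-degree.

**Claim.** *Suppose the subarray in a block of level $\ell$ has value $b$. Restrict the network and $\sigma$ to this block and its descendants. For each $z\in\mathbb F_2$:*

- *(a) Some set of arcs has divergence $\sigma$.*
- *(b) Some set of arcs has divergence $\sigma+J^\ell(\mathbf 1_{I_z}-\mathbf 1_{O_{z+b}})$.*
- *(c) Some set $S_z$ of sites has no outgoing arc and has $\sigma(S_z)=0$. Of the block's four ports, it contains exactly $I_z$ and $O_{z+b}$.*

For a leaf, the backward arcs of the two active paths give (a). For (b), replace the backward arc of the path $(z,z+b)$ by all its other arcs and its two port edges. For (c), take all sites reachable from $I_z$ or from $v_{z,z+b}$. The paths from $I_z$ stop at $u_{z0}$ and $u_{z1}$. Those from $v_{z,z+b}$ stop at $u_{z,z+b}$ and $O_{z+b}$. So the set contains the right ports, one supply and one demand.

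For a higher block, (a) follows from (a) in the children. For each $H=\{i_1<\dots<i_m\}\in\mathcal H_\ell$, put $z_0=z$ and $z_j=z_{j-1}+b_{i_j}$. By the definition of value, $z_m=z+b$ for every $H$.

To prove (b), use (b) with state $z_{j-1}$ in child $i_j$, and use (a) in children that belong to no $H$. Send $J^{\ell-1}$ units along each chain through the nets. No net has to carry more than $J^\ell$ units, so its tree has enough arcs.

To prove (c), take the sets $S_{z_{j-1}}$ of the children $i_j$, over all $H$ and $j$, and add the nets that contain their ports. These are the nets of $I_z$ and $O_{z+b}$, and the nets joining $O^{i_j}_{z_j}$ to $I^{i_{j+1}}_{z_j}$. Every child port on these nets lies in one of the chosen sets, since all chains start in state $z$ and end in state $z+b$. Hence no arc leaves the union. Its total $\sigma$ is zero, and it contains no other port of the block. This proves the claim.

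### Step 5: The point sets

Let $B(v)=2dn^\ell$, where $\ell$ is the highest level of the site $v$. Put $N_0=\sum_vB(v)$. There are $n^{L-\ell}$ blocks of level $\ell$, each with $O((sR)^d)=O(n^{d+1})$ sites of that level. This gives the bounds on $N_0$.

Let $P(x)$ have $B(v)+\sigma(v)$ points at each site $v$. Regard $B(u)-1$ points at each site $u=u_{zz'}$ as fixed. A leaf then has four variable points, one on each path: at $v_{zz'}$ if the path is active, and at $u_{zz'}$ otherwise. This proves part 1.

From now on, $I_0$ denotes the port of the top block. Let $\omega_y$ be the point of the segment $[o_0,o_1]$ that is closer to $o_y$ than to $o_{1-y}$ by exactly $g$. The multiset $Q(\Pi,y)$ consists of:

- one point at the midpoint of each arc;
- $M$ points at $\omega_y$;
- $B(v)-\mathrm{indeg}(v)-M\,\mathbf 1[v=I_0]$ points at each site $v$.

The last number is nonnegative. Indeed, a site of highest level $\ell$ meets at most $2d$ edges, each with at most $n^\ell$ incoming arcs, and $I_0$ meets only one edge. The total number of points is $N_0$.

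**Claim.** *The nearest sites to these three kinds of points are, respectively, the two ends of the arc, the site $o_y$, and the site $v$. Every other site is farther by at least $g$.*

All arcs are parallel to coordinate axes, and $\|\cdot\|\ge\|\cdot\|_\infty$. So it suffices to bound the distances to other sites from below in $\ell_\infty$.

Consider an arc of level $\ell$. Its midpoint is at distance $a_\ell/2$ from its ends, and at least $a_\ell$ from every other point of $a_\ell\mathbb Z^d$. A site outside this lattice lies in the interior of a block of level $\ell-1$, at depth at least $a_0$. That block has its corners in $a_\ell\mathbb Z^d$ and does not contain both ends of the arc. It is therefore at least $a_\ell/2$ from the midpoint. So the site is at least $a_\ell/2+a_0$ away.

The top ports and the three readout sites lie on a translate of $\frac1{10}\mathbb Z^d$. Before the final translation, all other sites have first coordinate at least $a_0$. The readout midpoints and $\omega_y$ have first coordinate at most $-\frac1{20}$. This proves the claim for these points. Finally, distinct sites are at least $a_0$ apart.

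### Step 6: The transport cost

Let $C(\Pi)$ be the sum, over the points of $Q(\Pi,y)$, of the distance to a nearest site. It does not depend on $y$, and it is at most $dN_0$. Every matching costs at least $C(\Pi)$.

Suppose $x$ has value $b$. By Step 4(b) and the readout arcs, some set $F$ of arcs has divergence $\sigma+M(\mathbf 1_{I_0}-\mathbf 1_{o_b})$. Assign the midpoint of each arc in $F$ to its tail, and every other midpoint to its head. Assign the points at $\omega_y$ to $o_b$, and the remaining points to their own sites. Site $v$ receives
$$B(v)-M\,\mathbf 1[v=I_0]+\mathrm{div}_F(v)+M\,\mathbf 1[v=o_b]=B(v)+\sigma(v)$$
points. This is therefore a perfect matching with $P(x)$. Its cost is $C(\Pi)+gM\,\mathbf 1[b\ne y]$.

It remains to show that this is optimal when $b\ne y$. Let $S$ be the set $S_0$ of Step 4(c), together with the readout path from $O_b$ to $o_b$. No arc leaves $S$. Also $\sigma(S)=0$, $I_0\in S$ and $o_y\notin S$.

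The multiset $P(x)$ has $B(S)$ points in $S$. An arc with an end in $S$ has its head in $S$. Hence exactly $B(S)-M$ points of $Q(\Pi,y)$ have a nearest site in $S$. In any matching, at least $M$ points of $Q(\Pi,y)$ are therefore matched to a site that is not nearest to them. Each costs at least an extra $g$. This proves part 2.

The construction is explicit. All coordinates, and all lengths in $C(\Pi)$, are rational. ∎

## D. PROOF OF THEOREM 4.3 AND COROLLARY 4.5

### Step 1: A common threshold

Repeating every point $w$ times multiplies $W$ by $w$, by duality.

Next, suppose that $P$ and $Q$ split into clusters, each with equally many points from both. Suppose the clusters have diameter at most $D$ and lie at least $D$ apart. Then $W$ is the sum of the costs of the clusters. To see this, delete all matched pairs that join different clusters, and rematch the freed points within their clusters. The cost does not increase.

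Now let $P,Q_t$ have $N'\le N/2$ points each, and let $C_t\in[0,dN']$ be public numbers. Shrink the cube by a factor $4d$. Add $N-N'$ copies of $\mathbf e_1$ to $P$. Add $N-N'$ copies of $(1-u_t)\mathbf e_1$ to $Q_t$, where
$$u_t=\frac{dN'-C_t}{4d(N-N')}\in[0,\tfrac14].$$
Call the results $Y^*$ and $Y_t$. Additivity with $D=1/4$ gives
$$\rho(Y^*,Y_t)=\frac{N'}{4N}+\frac{W(P,Q_t)-C_t}{4dN}.\tag{3}$$
We refer to this operation as *padding*.

### Step 2: The code

Fix $L\ge2$. Let $q=2^j$ and $n=q^L$, and identify $[n]$ with $\mathbb F_q^L$. Let $\mathcal C_0$ be the space of functions $[n]\to\mathbb F_2$ that sum to zero on every affine line. Its codimension is $o(n)$ as $q\to\infty$ [17]. We include the argument.

The point–line incidence matrix has the same rank over $\mathbb F_2$ and over $\mathbb F_q$. The monomials $\prod_iX_i^{e_i}$ with $0\le e_i<q$ are linearly independent functions. So it suffices to show that all but $o(n)$ of them sum to zero on every line.

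Restrict such a monomial to a line with parameter $\tau$. By Lucas' theorem, we obtain a combination of powers $\tau^f$ with $f=\sum_if_i$, where the binary ones of $f_i$ are among those of $e_i$. The sum of $\tau^f$ over $\mathbb F_q$ vanishes unless $f$ is a positive multiple of $q-1$.

Put $\beta=\lceil\log_2L\rceil+1$, and suppose that all $e_i$ have zeros in the same $\beta$ consecutive binary positions. Multiplication by $2$ modulo $q-1$ rotates the $j$ binary digits. Rotate these positions to the top. If $f>0$, the rotated $f_i$ have a sum strictly between $0$ and $Lq/2^\beta\le q/2$. So $f$ is not a multiple of $q-1$. The fraction of monomials with no such run of zeros is at most $(1-2^{-L\beta})^{\lfloor j/\beta\rfloor}$, which tends to zero.

Let $T=n^L$. Let $\mathcal C$ be the space of arrays $[n]^L\to\mathbb F_2$ that belong to $\mathcal C_0$ as a function of each index, whenever the other indices are fixed. Its codimension is at most $Ln^{L-1}\cdot o(n)=o(T)$.

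For $t=(t_1,\dots,t_L)\in[n]^L$, define the program $\Pi_t$ as follows. The family $\mathcal H_\ell$ consists of the lines through $t_\ell$, each with $t_\ell$ removed. The width is $J=(n-1)/(q-1)\ge n^{1-1/L}$.

Every $x\in\mathcal C$ has value $x_t$ under $\Pi_t$. Indeed, by induction on the depth, its $i$-th subarray has value $x(t_1,\dots,t_{L-1},i)$. This function of $i$ lies in $\mathcal C_0$, so it sums to $x_t$ on each punctured line through $t_L$.

Lemma 4.4 applies with
$$N_0\le AT^{1+(d+1)/L},\qquad gJ^L\ge A^{-1}T^{1-1/d-3/L}.\tag{4}$$

### Step 3: The hard instance

Choose $L\ge5$ so large that
$$\Big(1-\frac1d-\frac3L\Big)\frac{L}{L+d+1}>1-\frac1d-\eta.$$
Let $q$ be the largest power of two for which $2AT^{1+(d+1)/L}\le k$. Doubling $q$ multiplies $T$ by a constant, so $T=\Omega(k^{L/(L+d+1)})$. Also $T\le k\le c$. For large $k$, the number $T_0=2^{-18}T$ is an even integer and $\mathcal C$ has codimension at most $T_0$.

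Thus $\mathcal C$ has at most $2^{T_0}$ cosets. One of them, say $x^\circ+\mathcal C$, contains at least $2^{-T_0}\binom T{T_0}$ arrays of weight $T_0$. Equivalently, the set $\mathcal F$ of codewords at Hamming distance $T_0$ from $x^\circ$ satisfies
$$|\mathcal F|\ge2^{-T_0}\binom T{T_0}.\tag{5}$$

Let $w=\lfloor1/\epsilon\rfloor$, so that $wN_0\le N/2$. Repeat each point of $P(x)$ and of $Q(\Pi_t,x^\circ_t+1)$ exactly $w$ times, and pad with $C_t=wC(\Pi_t)$. Call the results $Y^*(x)$ and $Y_t$. By (3), every $x\in\mathcal C$ satisfies
$$\rho(Y^*(x),Y_t)=\rho_0+\Gamma\,\mathbf 1[x_t=x^\circ_t],\qquad \rho_0=\frac{wN_0}{4N},\quad\Gamma=\frac{wgJ^L}{4dN}.$$
By (4) and the choice of $L$, we have $\Gamma>2\alpha$ for large $k$.

Put $\epsilon_{abc}=\rho_0+\Gamma/2$. For $x\in\mathcal F$, the acceptable proposals are the $T_0$ positions at which $x$ differs from $x^\circ$. This proves part 1.

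### Step 4: Packing

Call a list of at most $T_0$ proposals *successful for $x$* if it contains $T_0/2$ distinct acceptable ones.

A uniformly random set of $T_0$ positions contains $T_0/2$ specified positions with probability at most $(T_0/T)^{T_0/2}=2^{-9T_0}$. A list has at most $2^{T_0}$ subsets. By (5), any fixed list is therefore successful for at most a $2^{-7T_0}$ fraction of $\mathcal F$.

For $x\in\mathcal F$, the datasets $Y^*(x)$ and $Y^*(x^\circ)$ differ in at most $4wT_0\le4T_0/\epsilon$ records. For any $\epsilon$-DP algorithm $\mathcal M$, inequality (1) gives
$$\begin{aligned}\mathop{\mathbb E}_{x\in\mathcal F}\Pr[\mathcal M(Y^*(x))\text{ is successful for }x]&\le e^{4T_0}\mathop{\mathbb E}_{x\in\mathcal F}\Pr[\mathcal M(Y^*(x^\circ))\text{ is successful for }x]\\&\le(e^4/128)^{T_0}\le2^{-T_0}.\end{aligned}$$
This proves part 2. Since $T\le c$, an algorithm with margin $\alpha$ would output exactly the acceptable set with probability at least $2/3$, which is impossible. ∎

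**Proof of Corollary 4.5.** Take $N=N_0$. By (4), estimating $\rho(P(x),Q(\Pi_t,0))$ within $\frac13A^{-2}T^{-1/d-(d+4)/L}$ determines $x_t$ for every $x\in\mathcal C$. For large $T$, the code has dimension at least $T/2$. So a uniform codeword has $T/2$ coordinates that are independent uniform bits.

By Fano's inequality, a summary that predicts each of these bits with probability $2/3$ has $\Omega(T)$ bits. Choose the largest admissible $T$ for the given $\alpha$. Since $L$ can be arbitrarily large, the bound follows. ∎

## E. PROOF OF THEOREM 4.6

Suppose that such an algorithm exists. We use it to distinguish noisy parities of weight $r$ from uniform strings, for any constant $r$.

**The instance.** Let $\lambda=\lceil k^{\eta/(d+6)}\rceil$. Apply Lemma 4.4 with $L=J=1$ and $n=\lambda+1$, so that $\lambda\le N_0=O(\lambda^{d+2})$ and $g=\Omega(\lambda^{-3})$. Append a zero bit to $x\in\mathbb F_2^\lambda$. For $a\in\mathbb F_2^\lambda$, the program whose only set is $\{j:a_j=1\}\cup\{\lambda+1\}$ gives it the value $\langle a,x\rangle$.

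Put
$$U=\lfloor k/(2N_0)\rfloor,\qquad T=\lceil1024\,U^2\ln U\rceil,\qquad w=\lfloor1/\epsilon\rfloor.$$
Then $U\to\infty$ and $UwN_0\le N/2$. Also $T\le k^2\le c$ for large $N$, so the algorithm outputs all $T$ indicators.

Let $G=\lceil U^{1/d}\rceil$. Place $U$ copies of the construction, each shrunk by a factor $2dG$, at the lower corners of distinct cells of side $1/G$. Their mutual distances are at least their diameters. Copy $i$ stores $x_i\in\mathbb F_2^\lambda$. In proposal $t$ it uses a vector $a_{it}$ and a target bit $y_{it}$.

Repeat each point $w$ times and pad. By Sec. D, Step 1,
$$\rho_t=\rho_0+\Gamma\cdot\#\{i:y_{it}\ne\langle a_{it},x_i\rangle\},\qquad\Gamma=\frac{wg}{8d^2GN},$$
where $\rho_0$ is fixed. Set $\epsilon_{abc}=\rho_0+\Gamma U/2$. We have
$$\Gamma U=\Omega\Big(\frac{k^{1-1/d}\lambda^{-d-5}}{N\epsilon}\Big),$$
so the assumed margin is less than $\Gamma U/16$ for large $N$.

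Draw the $x_i$ uniformly among vectors of weight $r$, the $a_{it}$ uniformly, $e_{it}\sim\mathrm{Bernoulli}(1/4)$, and $p_t$ uniformly from $[1/4,3/4]$, all independently. Given these, draw $m_{it}\sim\mathrm{Bernoulli}(p_t)$ independently, and set
$$y_{it}=\langle a_{it},x_i\rangle+e_{it}+m_{it}\pmod2.$$
Define the score
$$Z_i=\sum_{t=1}^T(1-\tilde\tau_t)\frac{m_{it}-p_t}{p_t(1-p_t)}.$$
Each summand lies in $[-4,4]$.

**Accuracy forces a large score.** Given $p_t=p$, the count in $\rho_t$ is binomial with mean $U(1/4+p/2)$. Let $\phi_t(p)=\Pr[\tilde\tau_t=0\mid p_t=p]$. Hoeffding's inequality and the margin guarantee give
$$\phi_t(3/4)\ge\tfrac23-o(1),\qquad\phi_t(1/4)\le\tfrac13+o(1).$$
The output depends on $p_t$ only through the bits $m_{it}$. Differentiating their joint probability gives
$$\phi_t'(p)=\mathbb E\Big[(1-\tilde\tau_t)\sum_i\frac{m_{it}-p}{p(1-p)}\ \Big|\ p_t=p\Big].$$
Hence $\sum_i\mathbb EZ_i=2\sum_t(\phi_t(3/4)-\phi_t(1/4))\ge T/2$. Fix $i$ with $\mathbb EZ_i\ge T/(2U)$, and let $E$ be the event $Z_i\ge T/(4U)$. Since $Z_i\le4T$, we have $\Pr[E]\ge1/(16U)$.

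**Privacy preserves the score.** Keep the proposals, but store the zero vector in copy $i$ of the observed dataset. This changes at most $4rw$ records. Also $w/N\le1/k\le1/(2U\lambda)$. Apply (1) conditionally on all the variables drawn above. In the new experiment,
$$\Pr[E]\ge\frac{e^{-4r}}{16U}-\frac{2r}{U\lambda}\ge\frac{e^{-4r}}{32U}\tag{6}$$
for large $N$.

**Uniform samples destroy the score.** In the new experiment, $x_i$ enters only through the samples $(a_{it},\langle a_{it},x_i\rangle+e_{it})$. Replace these by uniform strings. The algorithm's input is then independent of the bits $m_{i1},\dots,m_{iT}$, given the $p_t$. Conditionally on the $p_t$ and on the output, the summands of $Z_i$ are independent and centered. By Hoeffding's inequality,
$$\Pr[E]\le\exp\big(-T/(512U^2)\big)\le U^{-2}.\tag{7}$$

By (6) and (7), the event $E$ distinguishes the two kinds of samples with advantage $\Omega_r(1/U)$. By averaging, we may fix all other randomness without reducing this advantage. The event $E$ then becomes a fixed linear threshold function of the indicators, which has a circuit of polynomial size. The proposals are computable in polynomial time by Lemma 4.4.

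Since $N\le\lambda^{(d+6)/\eta^2}$, there is a constant $C$, independent of $r$, such that for large $N$ the distinguisher has size at most $\lambda^C$ and advantage at least $\lambda^{-C}$. Taking the $r$ that Assumption SPN provides for this $C$ gives a contradiction. ∎
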